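# A tolerant random line search beyond Goldstein stationarity for Lipschitz minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze a derivative-free line search with Gaussian directions, randomized backtracking and an exponentially distributed tolerance. The objective is $L$-Lipschitz on $\mathbb R^n$, bounded below and evaluated exactly, with initial gap $F$. We prove that, for a suitable mean tolerance and with high probability, most iterates satisfy a local equilibrium condition that is strictly stronger than $(\delta,\varepsilon)$-Goldstein stationarity. Up to logarithmic factors, the cost is $nL^2F/(\delta\varepsilon^3)$ evaluations, the same as in the Kornowski–Shamir bound for the weaker condition. The new condition survives volume-preserving bi-Lipschitz changes of variables, and in the limit it gives Mordukhovich stationarity. If some unknown change of variables of this kind makes the objective convex with bounded level sets, a restarted version minimizes it globally, at the usual derivative-free convex rate up to logarithms. Without volume preservation, every method based on function values needs exponentially many evaluations in the worst case.

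**Keywords:** derivative-free methods, nonmonotone line search, random directions, nonsmooth optimization, evaluation complexity, hidden convexity.

## 1 Introduction

We study what a tolerant line search along random directions can guarantee for the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is $L$-Lipschitz and bounded below, and only its exact values are available.

Diniz-Ehrhardt, Martínez and Raydan [7] introduced a derivative-free line search in which a tolerance $\eta_k>0$ makes every direction acceptable. For smooth functions with bounded level sets, they proved that random directions lead to arbitrarily small gradients with probability one. They then asked what is really gained by such directions, and showed that their assumptions do not force convergence to global minimizers. We take up these questions in the nonsmooth case, with bounds that are nearly linear in $n$.

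For smooth problems, complexity bounds are known for random [12] and nonmonotone [6] direct search. For Lipschitz functions, the standard target is $(\delta,\varepsilon)$-Goldstein stationarity [9, 23]: some average of gradients taken within distance $\delta$ has norm at most $\varepsilon$. Kornowski and Shamir [18] reach it with $O(nL^2F/(\delta\varepsilon^3))$ evaluations, even noisy ones, by estimating gradients of a smoothed function. Line searches along random directions have also been analyzed in the nonsmooth setting [13, 21]. The argument of [21] waits for a direction to fall in a spherical cap, an event whose probability decays exponentially with $n$.

Goldstein's condition is weak. It holds at the top of the ridge $-|x_1|$ and all along a sufficiently fine zigzag valley. On the other hand, getting near a point with a small Clarke subgradient cannot be done with polynomially many oracle calls [17].

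We show that a much more selective condition than Goldstein's costs essentially the same. We require a probability density $\rho$, supported within distance $\delta$ of the point, such that

$$\int\|\nabla f+T\nabla\log\rho\|^2\rho<\varepsilon^2, \tag{2}$$

where $T$ is the mean tolerance. Since $\int\nabla\rho=0$, Goldstein's condition is what remains of (2) when the norm is taken after the integral. Our results are the following.

- For $T=\varepsilon\delta/(126n)$, with high probability, nine tenths of the iterates satisfy (2) within the budget of [18], up to logarithms (Theorem 2).
- Condition (2) implies Goldstein stationarity in all volume-preserving bi-Lipschitz coordinates at once, with $\delta$ and $\varepsilon$ scaled by the Lipschitz constants. In the limit it implies Mordukhovich stationarity (Propositions 4 and 5).
- If $f$ is convex with bounded level sets in some unknown coordinates of this kind, restarts give global minimization at the convex rate, up to logarithms (Theorem 3). The volume condition cannot be dropped (Theorem 4).

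Several ingredients come from earlier work. The iteration is Neal's slice sampler with shrinkage [20], applied along a random line. Reversibility and positivity of shrinkage are studied in [15], and Metropolis-type tolerances appear in line searches in [11]. The left side of (2) is a scaled relative Fisher information, proposed as a stationarity measure for sampling from smooth potentials in [3]. The closest precedent in optimization is the work of Zhang, Liang and Charikar [24], who bound hitting times of Langevin dynamics through a restricted Cheeger constant, with higher powers of $n$. The auxiliary Gaussian point in Proposition 3 comes from the proximal sampler [19], for which Gopi, Lee and Liu [10] used a dimension-free step with Lipschitz potentials.

The main difficulty is that $f(x+td)-f(x)$ can be of order $Lt\sqrt n$ for a Gaussian direction $d$. A bound on the acceptance probability that is uniform in $x$, as used in [2], therefore requires $t\lesssim T/(L\sqrt n)$ and loses a factor $n$. Proposition 2 shows that backtracking removes this loss.

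Section 2 contains the algorithm, its complexity and a discussion of (2). Section 3 treats global minimization.

**Notation**

We write $\|\cdot\|$ for the Euclidean norm, $B(x,\delta)$ for the open ball and $|A|$ for the Lebesgue measure of $A\subset\mathbb R$. The closed convex hull of the gradients of $f$ at its differentiability points in $B(x,\delta)$ is $\partial_\delta f(x)$. The letter $C$ denotes absolute constants. We use the Gaussian Poincaré inequality: $\operatorname{Var}X(d)\le\mathbb E\|\nabla X(d)\|^2$ for $d\sim N(0,I)$ and $X$ locally Lipschitz and square integrable.

## 2 Model line-search algorithm and complexity

Let $T>0$ and $\Delta\ge T/L$. Given $\bar x\in\mathbb R^n$, draw $x_0$ uniformly from $B(\bar x,\Delta)$, and put

$$F=\sup_{B(\bar x,\Delta)}f-\inf f .$$

Each iteration uses fresh random numbers.

**Algorithm 1.** (Model algorithm)

**Step 1.** *Direction and tolerance*

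Draw $d_k\sim N(0,I)$. Independently, draw $\eta_k$ from the exponential distribution with mean $T$.

**Step 2.** *Backtracking*

**Step 2.1.** Draw $\alpha_+$ uniformly from $(0,\Delta)$ and set $\alpha_-=\alpha_+-\Delta$.

**Step 2.2.** Draw $\alpha$ uniformly from $(\alpha_-,\alpha_+)$. If

$$f(x_k+\alpha d_k)<f(x_k)+\eta_k, \tag{3}$$

the iteration ends with $x_{k+1}=x_k+\alpha d_k$. Otherwise, replace by $\alpha$ the endpoint that has the same sign, and repeat Step 2.2.

Every trial with $|\alpha|<\eta_k/(L\|d_k\|)$ satisfies (3). On each side of zero, successive trials are obtained by multiplication by independent uniform factors, so the logarithms of their absolute values form a Poisson process of rate one. Given $x_k$, the expected number of evaluations in the iteration is therefore at most

$$1+2\,\mathbb E\log_+\frac{L\Delta\|d_k\|}{\eta_k}\le 3+2\log\Big(1+\frac{\sqrt nL\Delta}{T}\Big). \tag{4}$$

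In particular, the iteration ends with probability one.

For the analysis, let $w=e^{-f/T}$ and $d\mu=w\,dx$. This measure may have infinite mass. We write $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L^2(\mu)$.

A probability density $\rho$ is *admissible* if $\sqrt\rho$ is Lipschitz with compact support. Writing $\rho=\varphi^2w$, we define $I_f(\rho)\ge0$ by

$$I_f(\rho)^2=\int_{\{\rho>0\}}\|\nabla f+T\nabla\log\rho\|^2\rho\,dx=4T^2\int\|\nabla\varphi\|^2d\mu . \tag{5}$$

Let $\sigma_f(x;\delta,T)$ be the infimum of $I_f(\rho)$ over admissible densities supported in $B(x,\delta)$. We call $x$ a *$(\delta,\varepsilon,T)$-equilibrium point* if $\sigma_f(x;\delta,T)<\varepsilon$. This is condition (2).

A Borel set $D$ is *$\varepsilon$-repelling* if, for all Lipschitz $\varphi$ with compact support,

$$\int_D\varphi^2d\mu\le\frac{4T^2}{\varepsilon^2}\int\|\nabla\varphi\|^2d\mu+\frac1{400}\|\varphi\|_\mu^2 . \tag{6}$$

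Equivalently, $\int_D\rho\le I_f(\rho)^2/\varepsilon^2+1/400$ for all admissible $\rho$. By multiplication with cutoff functions, (6) extends to locally Lipschitz $\varphi$ for which its right side is finite. We will prove that the iterates spend little time in any repelling set.

Let $P\varphi(x)=\mathbb E[\varphi(x_{k+1})\mid x_k=x]$ and $\mathcal E(\varphi)=\langle\varphi,\varphi-P\varphi\rangle_\mu$. Define

$$\zeta=\frac1{5120},\qquad \tau_0=\frac{\zeta^2T}{1100L},\qquad q=\lceil\Delta/\tau_0\rceil,\qquad \tau=\Delta/q\in[\tau_0/2,\tau_0].$$

Consider one iteration from $x$, with direction $d$ and tolerance $\eta$. Its initial bracket is $(-u\tau,(q-u)\tau)$, where $u$ is uniform in $(0,q)$. Put

$$z=x-u\tau d,\qquad R=f(x)+\eta,\qquad \omega=(z,d,R),$$

$$h(s)=f(z+s\tau d),\qquad S=\{s\in(0,q):h(s)<R\}.$$

The open set $S$ depends only on $\omega$. If $x$ is distributed according to $\mu$, a change of variables shows that $(\omega,u)$ is distributed according to

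$$\nu(d\omega)\,1_S(u)\,du, \tag{7}$$

where $\nu$ is the product of $dz$, the Gaussian law of $d$, and $(qT)^{-1}e^{-R/T}dR$.

For fixed $\omega$, Step 2.2 moves $u$ to another point of $S$, with transition density $k_\omega(u,u')$. Abbreviating $\varphi(z+s\tau d)$ to $\varphi(s)$, we define

$$\mathcal E_\omega(\varphi)=\frac12\iint_{S\times S}k_\omega(u,u')(\varphi(u)-\varphi(u'))^2du\,du',\qquad V_I=\min_{c\in\mathbb R}\int_{I\cap S}(\varphi-c)^2 .$$

**Proposition 1.** *The operator $P$ is a self-adjoint positive semidefinite contraction on $L^2(\mu)$, and $\mathcal E=\int\mathcal E_\omega\,d\nu$. For every family of disjoint open intervals $I\subset(0,q)$,*

$$\sum_I\frac{|I\cap S|}{|I|}V_I\le2\mathcal E_\omega(\varphi). \tag{8}$$

*Proof.* Suppose that $r_1,\dots,r_j\notin S$ are rejected before $u'\in S$ is accepted. Let $I_i$ be the component of $(0,q)\setminus\{r_1,\dots,r_i\}$ that contains $u$. This history has density $\prod_{i=0}^j|I_i|^{-1}$, provided that $r_i\in I_{i-1}$ for all $i$ and $u'\in I_j$. All these intervals stay the same when $u$ moves within $I_j$.

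Hence $k_\omega$ is a mixture, with nonnegative weights, of kernels $1_{I\cap S}(u)1_{I\cap S}(u')$. It is therefore a symmetric positive semidefinite Markov kernel. Integration against $\nu$ gives the assertions about $P$ and $\mathcal E$.

Now fix an interval $I$, and run Step 2.2 from all $u\in I\cap S$ with the same random numbers. The runs coincide until a trial is accepted or falls in $I$. The first trial that falls in $I$ is uniform on $I$. Thus all the laws $k_\omega(u,\cdot)$, $u\in I\cap S$, dominate one measure of mass at least $|I\cap S|/|I|$. Consequently,

$$\int_{I\cap S}\int_S k_\omega(u,u')(\varphi(u)-\varphi(u'))^2du'\,du\ge\frac{|I\cap S|}{|I|}V_I .$$

Summing over $I$ gives (8). □

We call the intervals $(j-1,j)$, $1\le j\le q$, *cells*. A cell $Q$ is *blocked* if $|Q\cap S|<31/32$. Let $b(x)$ be the probability, given $x$, that the cell containing $u$ is blocked. For $t\ne0$, define

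$$a_t(x)=\mathbb E_d\min\Big\{1,\frac{w(x+td)}{w(x)}\Big\},$$

$$\mathcal D_t(\varphi)=\frac12\int\mathbb E_d\big[\min\{w(x),w(x+td)\}(\varphi(x+td)-\varphi(x))^2\big]dx .$$

Let $u'$ be uniform in the cell of $u$, and put $t=\tau(u'-u)$. Then $t$ is independent of $(x,d,\eta)$, $|t|\le\tau$, and $\mathbb E(t/\tau)^2=1/6$. Given $x$, $d$ and $t$, the event $u'\in S$ has probability $\min\{1,w(x+td)/w(x)\}$.

For a cell $Q$ we have $|Q\cap S|V_Q=\frac12\iint_{(Q\cap S)^2}(\varphi(u)-\varphi(u'))^2$. Applying (8) to the cells and integrating, we obtain

$$\mathbb E_t\mathcal D_t(\varphi)\le2\mathcal E(\varphi). \tag{9}$$

If $Q$ is not blocked, then $\int_{Q\cap S}(u'-u)^2du'\ge|Q\cap S|^3/12\ge1/14$. Therefore

$$\mathbb E_t\big[(t/\tau)^2a_t(x)\big]\ge\frac{1-b(x)}{14}. \tag{10}$$

The next proposition controls blocked cells with no dependence on $n$. The idea is that, along a random line, $f$ is almost symmetric about the current point. A function of one variable cannot be almost symmetric about most points of an interval without being almost constant nearby.

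**Proposition 2.** *For all $\varphi\in L^2(\mu)$,*

$$\int b\,\varphi^2d\mu\le135\,\mathcal E(\varphi)+\frac1{40}\|\varphi\|_\mu^2 .$$

*Proof.* Define

$$\Xi(u)=\int_0^1|h(u+s)-h(u-s)|\frac{ds}{s},\qquad \xi=\frac{\zeta T}{550}.$$

Call $u\in S$ *regular* if $R-h(u)>\zeta T$ and $\Xi(u)\le\xi$, and *irregular* otherwise.

For fixed $x$, the function $d\mapsto f(x+s\tau d)-f(x-s\tau d)$ is odd and $2Ls\tau$-Lipschitz. By the Poincaré inequality, its mean absolute value is at most $2Ls\tau$. Hence $\mathbb E[\Xi(u)\mid x]\le2L\tau$. Since $R-h(u)=\eta$, Markov's inequality gives

$$\Pr(u\text{ is irregular}\mid x)\le\zeta+2L\tau/\xi\le2\zeta. \tag{11}$$

Fix $\omega$. In each blocked cell, take the maximal open dyadic intervals $I$ with $|I\cap S|\ge\frac{31}{32}|I|$. They are disjoint and have length at most $1/2$. Since $S$ is open, they cover almost all of $S$ in that cell. We claim that the irregular points of each such $I$ have measure at least $|I|/32$.

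Suppose not. After a translation and possibly a reflection, $I=(0,\ell)$ and its dyadic parent is $(0,2\ell)$. The set $G$ of regular points of $I$ has measure greater than $15\ell/16$. Put

$$X=(\ell,2\ell)\setminus S,\qquad Y=G\cap(\ell/2,\ell).$$

Then $|Y|\ge7\ell/16$, and the maximality of $I$ gives $|X|>\ell/32$.

For $r\in X$ and $r'\in Y$ we have $0<(r-r')/2<3\ell/4$. Hence the numbers $y$ such that both $(r+y)/2$ and $(r'+y)/2$ lie in $G$ form a set of measure at least $2(\ell/4-2\ell/16)=\ell/4$. For all these triples,

$$\zeta T<h(r)-h(r')\le|h(r)-h(y)|+|h(r')-h(y)|. \tag{12}$$

We integrate (12) over the triples. In the first term on the right, substitute $r=v+s$, $y=v-s$. The Jacobian is $2$, $v\in G$ and $0<s<2\ell\le1$, so this term contributes at most $4\ell^2\xi|Y|$. In the second term, the same substitution has $v\in G$ and $|s|<\ell$, and the contribution is at most $4\ell^2\xi|X|$. Thus

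$$\zeta T\le16\,\xi\Big(\frac{\ell}{|X|}+\frac{\ell}{|Y|}\Big)\le16\Big(32+\frac{16}7\Big)\xi<550\,\xi=\zeta T .$$

This contradiction proves the claim.

Let $I'$ be the set of irregular points of $I$, and let $c$ be the mean of $\varphi$ on $I\cap S$. By the claim,

$$\int_{I\cap S}\varphi^2=V_I+|I\cap S|c^2\le V_I+32\int_{I'}c^2\le65V_I+64\int_{I'}\varphi^2 .$$

By (8), $\sum_IV_I\le\frac{64}{31}\mathcal E_\omega(\varphi)$. We sum over $I$ and integrate against $\nu$. Using (7) and (11), we get $\int b\varphi^2d\mu\le135\,\mathcal E(\varphi)+128\zeta\|\varphi\|_\mu^2$, and $128\zeta=1/40$. □

We now replace the gradient in (6) by accepted steps.

**Proposition 3.** *Assume that $D$ is $\varepsilon$-repelling and $0<|t|\le\tau$. Then, for all $\varphi\in L^2(\mu)$,*

$$\int_Da_t\varphi^2d\mu\le\Big(4+\frac{256T^2}{\varepsilon^2t^2}\Big)\mathcal D_t(\varphi)+\frac1{100}\|\varphi\|_\mu^2 .$$

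*Proof.* Both sides are continuous in $L^2(\mu)$, so we may assume that $\varphi$ is bounded with compact support. Let $s=|t|/\sqrt2$, so that $Ls/T\le1/2$, and let $\gamma_s$ be the density of $N(0,s^2I)$. Define

$$Z=w*\gamma_s,\qquad H(x,y)=\min\{w(x),Z(y)\}\,\gamma_s(x-y),$$

$$m(y)=\int H(x,y)\,dx,\qquad \psi(y)=\frac1{m(y)}\int H(x,y)\varphi(x)\,dx .$$

For fixed $y$, the variable $X=w(y+sd)/Z(y)$ has mean one. The Poincaré inequality gives $\operatorname{Var}X\le\frac14\mathbb EX^2$, whence $\operatorname{Var}X\le1/3$. Thus $\mathbb E\min\{X,1\}=1-\frac12\mathbb E|X-1|\ge1/2$, which means that

$$Z\le2m. \tag{13}$$

By (13) and Jensen's inequality,

$$\int\psi^2Z\,dy\le2\iint H\varphi^2dx\,dy\le2\|\varphi\|_\mu^2 . \tag{14}$$

Put

$$U(y)=\int H(x,y)(\varphi(x)-\psi(y))^2dx=\frac1{2m(y)}\iint H(x,y)H(x',y)(\varphi(x)-\varphi(x'))^2dx\,dx'.$$

We have $\min\{w(x),Z\}\min\{w(x'),Z\}\le Z\min\{w(x),w(x')\}$ and $\gamma_s*\gamma_s=\gamma_{|t|}$. Together with (13), this gives

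$$\int U\,dy\le2\mathcal D_t(\varphi). \tag{15}$$

The function $\psi$ is locally Lipschitz. For a unit vector $e$ and almost every $y$, the derivative $\partial_e\psi(y)$ is the covariance of $\varphi$ and $\partial_e\log H(\cdot,y)$ under the density $H(\cdot,y)/m(y)$, where $\partial_e$ acts on $y$. By (13), this density is at most $2\gamma_s(\cdot-y)$. Since $\log Z$ is $L/T$-Lipschitz,

$$|\partial_e\log H(x,y)|\le\frac{|\langle x-y,e\rangle|}{s^2}+\frac LT .$$

The second moment of this quantity is thus at most $(\sqrt2/s+L/T)^2\le4/s^2$. The Cauchy–Schwarz inequality, applied for a countable dense set of vectors $e$, gives $\|\nabla\psi\|^2\le4U/(s^2m)$ almost everywhere. Hence

$$\int\|\nabla\psi\|^2Z\,dy\le\frac{16}{s^2}\mathcal D_t(\varphi)=\frac{32}{t^2}\mathcal D_t(\varphi). \tag{16}$$

Apply (6) to $x\mapsto\psi(x+sd)$ and average over $d$. By (14) and (16),

$$\iint1_D(x)\psi(y)^2w(x)\gamma_s(x-y)\,dx\,dy\le\frac{128T^2}{\varepsilon^2t^2}\mathcal D_t(\varphi)+\frac1{200}\|\varphi\|_\mu^2 . \tag{17}$$

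Finally, the concavity of $\min\{w(x),\cdot\}$ gives $w(x)a_t(x)\le\int H(x,y)\,dy$. Using $\varphi^2\le2(\varphi-\psi)^2+2\psi^2$, we see that $\int_Da_t\varphi^2d\mu$ is at most twice the sum of the left sides of (15) and (17). □

**Theorem 1.** *Assume that $\{x_k\}$ is generated by Algorithm 1, that $0<\varepsilon\le L$ and $0<p<1$, and that $D$ is $\varepsilon$-repelling. If*

$$N\ge C\,\frac{L^2}{\varepsilon^2}\Big(\frac FT+n\log\frac{2nL}{\varepsilon}+\log\frac1p\Big), \tag{18}$$

*then, with probability at least $1-p$, fewer than $N/10$ of the points $x_0,\dots,x_{N-1}$ belong to $D$.*

*Proof.* Multiply the inequality of Proposition 3 by $14(t/\tau)^2$ and average over $t$. Use (9) and (10), and add the inequality of Proposition 2. We obtain

$$\int_D\varphi^2d\mu\le A\,\mathcal E(\varphi)+\frac1{20}\|\varphi\|_\mu^2,\qquad A=247+\frac{7168\,T^2}{\varepsilon^2\tau^2}\le C\frac{L^2}{\varepsilon^2}. \tag{19}$$

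Let $\beta=1/(2A)$, and let $W$ be multiplication by $(1-\beta1_D)^{-1/2}$. For $\psi=W\varphi$, (19) and Proposition 1 give

$$\|\varphi\|_\mu^2=\|\psi\|_\mu^2-\beta\int_D\psi^2d\mu\ge\Big(1-\frac\beta{20}\Big)\big(\|\psi\|_\mu^2-\mathcal E(\psi)\big)\ge(1-\beta)^{1/20}\|P\psi\|_\mu^2 .$$

Thus the operator $PW$ has norm at most $(1-\beta)^{-1/40}$.

Let $M$ be the number of indices $k<N$ with $x_k\in D$. Let $\rho_0$ be the density of $x_0$, and put $B=B(\bar x,(1+2\sqrt nN)\Delta)$. Since $P$ is self-adjoint,

$$\mathbb E\big[1_B(x_N)(1-\beta)^{-M/2}\big]=\big\langle1_B,(PW)^N(\rho_0/w)\big\rangle_\mu .$$

Moreover, $\|1_B\|_\mu^2\,\|\rho_0/w\|_\mu^2\le e^{F/T}(1+2\sqrt nN)^n$.

The event $x_N\notin B$ requires $\sum_{k<N}\|d_k\|^2>4nN$. By the Chernoff bound for a chi-square variable, it has probability at most $e^{-nN/2}$. Markov's inequality now gives

$$\Pr(M\ge N/10)\le(1+2\sqrt nN)^{n/2}\exp\Big(\frac F{2T}-\frac N{80A}\Big)+e^{-nN/2}.$$

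The right side is at most $p$ when the constant in (18) is large enough. □

**Theorem 2.** *Assume that $f$ is $L$-Lipschitz and bounded below, $\delta>0$, $0<\varepsilon\le L$, $0<p<1$ and $T\le\varepsilon\delta/(126n)$. If $N$ satisfies (18), then, with probability at least $1-p$, more than nine tenths of the iterates $x_0,\dots,x_{N-1}$ of Algorithm 1 are $(\delta,\varepsilon,T)$-equilibrium points.*

*In particular, for $T=\varepsilon\delta/(126n)$ and $\Delta=T/L$, it suffices to take*

$$N=O\Big(\frac{nL^2F}{\delta\varepsilon^3}+\frac{L^2}{\varepsilon^2}\Big(n\log\frac{2nL}\varepsilon+\log\frac1p\Big)\Big),$$

*and each iteration uses $O(\log 2n)$ evaluations in expectation.*

*Proof.* Let $D=\{x:\sigma_f(x;\delta,T)\ge\varepsilon\}$. This set is closed, because a compact subset of an open ball stays in the ball when the center moves slightly. By Theorem 1 and (4), it is enough to show that $D$ is $\varepsilon$-repelling. We use the IMS localization argument [5].

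Let $a=\delta/(2\sqrt n)$. Define $\chi(x)=\prod_ia^{-1/2}\cos(\pi x_i/(2a))$ on $[-a,a]^n$, and $\chi=0$ elsewhere. Then

$$\int\chi^2=1,\qquad\int\chi\nabla\chi=0,\qquad\int\|\nabla\chi\|^2=\frac{\pi^2n^2}{\delta^2}.$$

Put $\chi_y=\chi(\cdot-y)$. If $\chi_y(x)\ne0$ for some $x\in D$, the support of $\chi_y$ lies in $B(x,\delta)$. By (5) and the definition of $D$, every Lipschitz $\varphi$ with compact support then satisfies

$$\int_D\chi_y^2\varphi^2d\mu\le\frac{4T^2}{\varepsilon^2}\int\|\nabla(\chi_y\varphi)\|^2d\mu .$$

For all other $y$ the left side vanishes. Integrating over $y$, we get

$$\int_D\varphi^2d\mu\le\frac{4T^2}{\varepsilon^2}\int\|\nabla\varphi\|^2d\mu+\Big(\frac{2\pi nT}{\varepsilon\delta}\Big)^2\|\varphi\|_\mu^2 .$$

Since $2\pi/126<1/20$, this implies (6). □

**Remark 1.** The algorithm does not identify which iterates are equilibrium points. One chosen uniformly among the first $N$ is such a point with probability at least $0.9(1-p)$.

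**Remark 2.** Neither $\delta$ nor $\varepsilon$ enters the iteration. With a given $T$, Theorem 2 applies to every pair with $\varepsilon\le L$ and $\varepsilon\delta\ge126nT$.

### 2.1 Discussion

What does an equilibrium point offer that a Goldstein point does not? The following conclusions hold simultaneously for all decompositions, coordinates and perturbations. The algorithm knows none of them.

**Proposition 4.** *Assume that $\sigma_f(x;\delta,T)<\varepsilon$.*

*(a) We have $\operatorname{dist}(0,\partial_\delta f(x))<\varepsilon$.*

*(b) If $f=g-h$ with $h:\mathbb R^n\to\mathbb R$ convex, then $h$ is differentiable at some $y\in B(x,\delta)$ with $\operatorname{dist}(\nabla h(y),\partial_\delta g(x))<\varepsilon$.*

*(c) Let $f=g\circ\Phi$, where $\Phi$ is a volume-preserving bijection of $\mathbb R^n$, $\Phi$ is $K'$-Lipschitz and $\Phi^{-1}$ is $K$-Lipschitz. Then $\sigma_g(\Phi(x);K'\delta,T)<K\varepsilon$.*

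*(d) If $g$ is locally Lipschitz and $|g-f|\le T$ on $B(x,\delta)$, then $\sigma_g(x;\delta,T)<3\varepsilon$.*

*Proof.* Choose an admissible $\rho=\varphi^2w$, supported in $B(x,\delta)$, with $I_f(\rho)<\varepsilon$. Every measurable vector field with $\|v\|\le1$ satisfies

$$\Big|\int\langle v,\rho\nabla f+T\nabla\rho\rangle\Big|\le I_f(\rho). \tag{20}$$

For (b), let $\Psi$ be a mollification of $\operatorname{dist}(\cdot,\partial_\delta g(x))$. It is smooth, convex and $1$-Lipschitz. Take $v=\nabla\Psi(\nabla h)$.

If $h$ is smooth, $\operatorname{div}v$ is the trace of a product of two positive semidefinite matrices. It is therefore nonnegative, and $\int\langle v,\nabla\rho\rangle\le0$. This inequality extends to every convex $h$ by mollification and dominated convergence.

By convexity of $\Psi$, we have $-\langle v,\nabla f\rangle\ge\Psi(\nabla h)-\Psi(\nabla g)$ almost everywhere. Hence (20) gives

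$$\int\big(\Psi(\nabla h)-\Psi(\nabla g)\big)\rho\le I_f(\rho).$$

Letting the mollification radius tend to zero, we obtain $\int\operatorname{dist}(\nabla h,\partial_\delta g(x))\rho<\varepsilon$. This proves (b), and (a) is the case $h=0$.

For (c), the density $\rho\circ\Phi^{-1}$ is admissible and supported in $B(\Phi(x),K'\delta)$. Almost everywhere, $\|\nabla(\varphi\circ\Phi^{-1})\|\le K\|\nabla\varphi\|\circ\Phi^{-1}$. By (5),

$$I_g(\rho\circ\Phi^{-1})\le K\,I_f(\rho). \tag{21}$$

Part (d) is the perturbation argument of [16]. Replacing $f$ by $g$ changes each of $\int\|\nabla\varphi\|^2d\mu$ and $\int\varphi^2d\mu$ by a factor at most $e<3$. □

For example, the origin is Goldstein stationary for $f(x)=-|x_1|$, whereas (b) shows that $\sigma_f\ge1$ everywhere.

A second question concerns the limit of vanishing parameters. Goldstein points lead to Clarke stationarity. Recall that $x_*$ satisfies the stronger condition of *Mordukhovich stationarity* if there are points $y_j\to x_*$ with Fréchet subgradients tending to zero.

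**Proposition 5.** *Assume that $x_j\to x_*$ and that $\delta_j$, $T_j$ and $\sigma_f(x_j;\delta_j,T_j)$ tend to zero. Then $x_*$ is Mordukhovich stationary.*

*Proof.* Otherwise, there is $\lambda>0$ such that all Fréchet subgradients near $x_*$ have norm greater than $\lambda$. Fix $m>1$ with $m^{-n}e^{\lambda(m-1)/2-L}\ge4$. Take $j$ large, and put $T=T_j$ and $\ell=(m-1)T$.

For $y\in B(x_j,\delta_j)$, minimize $f(z)+\lambda\|z-y\|^2/(2\ell)$ over $\|z-y\|\le\ell$. An interior minimizer would give a Fréchet subgradient of norm at most $\lambda$. So a minimizer $z$ lies on the boundary, and $f(z)\le f(y)-\lambda\ell/2$.

Let $v$ be uniform in $B(0,m)$. The contribution of the ball $B(z,T)$ alone shows that $\mathbb E\,w(y+Tv)\ge4w(y)$. Thus, for Lipschitz $\varphi$ supported in $B(x_j,\delta_j)$,

$$\begin{aligned}4\|\varphi\|_\mu^2&\le\mathbb E\int\varphi(y)^2w(y+Tv)\,dy\\&\le2\|\varphi\|_\mu^2+2\,\mathbb E\int(\varphi(y+Tv)-\varphi(y))^2w(y+Tv)\,dy\\&\le2\|\varphi\|_\mu^2+2m^2T^2e^{Lm}\int\|\nabla\varphi\|^2d\mu .\end{aligned}$$

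In the last step we integrated $\nabla\varphi$ along segments, on which $w$ varies by a factor at most $e^{Lm}$. By (5), $\sigma_f(x_j;\delta_j,T_j)\ge2e^{-Lm/2}/m$ for all large $j$, a contradiction. □

The remaining question, also raised in [7], is whether global minimizers can be reached. The next section gives a class of nonconvex problems for which they can be approximated efficiently.

## 3 A restarted algorithm for global minimization

Assume that the $L$-Lipschitz function $f$ has the form

$$f=g\circ\Phi, \tag{22}$$

where $g$ is convex with bounded level sets and $\Phi$ is a volume-preserving bi-Lipschitz bijection of $\mathbb R^n$. Let $K$ be a Lipschitz constant of $\Phi^{-1}$. Neither $g$ nor $\Phi$ is available to the algorithm. Fix a minimizer $y_*$ of $g$, put $f_*=g(y_*)$, and define

$$r(E)=\max\{\|y-y_*\|:g(y)\le f_*+E\}.$$

Since $g$ is $KL$-Lipschitz, $KLr(E)\ge E$.

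Hidden convexity is exploited in [8] by gradient methods, which need $f$ to be smooth or weakly convex but need no volume condition. Sampling from volume-preserving images of convex sets is studied in [1]. Here $f$ is merely Lipschitz.

Let $\bar x_0$, $E_0\ge f(\bar x_0)-f_*$, an accuracy $\epsilon\in(0,E_0)$ and $p\in(0,1)$ be given. Put $J=\lceil\log_2(E_0/\epsilon)\rceil$ and $E_j=2^{-j}E_0$. Assume that numbers $\kappa_j\ge KLr(E_j)/E_j$ are known.

**Algorithm 2.** (Restarted line search)

For $j=1,\dots,J$, execute the following steps.

**Step 1.** Set $T=E_j/(800n)$, $\Delta=T/L$ and $\bar x=\bar x_{j-1}$.

**Step 2.** Run Algorithm 1 for $N_j=\lceil C\kappa_j^2(n\log(2n\kappa_j)+\log(J/p))\rceil$ iterations.

**Step 3.** Let $\bar x_j$ be an iterate of this run with the lowest value of $f$.

**Theorem 3.** *Under the assumptions above, Algorithm 2 gives $f(\bar x_J)\le f_*+\epsilon$ with probability at least $1-p$. Each iteration uses $O(\log2n)$ evaluations in expectation.*

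*(a) If $r(E_0)\le r_0$, we may take $\kappa_j=KLr_0/E_j$. The total number of iterations is then*

$$O\Big(\Big(\frac{KLr_0}{\epsilon}\Big)^2\Big(n\log\frac{2nKLr_0}{\epsilon}+\log\frac1p\Big)\Big).$$

*(b) If $g(y)-f_*\ge\lambda\|y-y_*\|$ for all $y$, with $\lambda>0$, we may take $\kappa_j=\kappa=KL/\lambda$. The total number of iterations is then $O\big(J\kappa^2(n\log(2n\kappa)+\log(J/p))\big)$.*

*Proof.* Fix $j$, and write $E=E_j$, $r=r(E)$ and $D=\{f>f_*+E\}$. The Lipschitz vector field

$$v(y)=\frac{y-y_*}{\max\{r,\|y-y_*\|\}}$$

satisfies $\|v\|\le1$ and $\operatorname{div}v\le n/r$. By convexity, $g(y)-f_*\ge E\|y-y_*\|/r$ whenever $\|y-y_*\|\ge r$. Therefore, almost everywhere,

$$\langle\nabla g,v\rangle\ge\frac{g(y)-f_*}{\max\{r,\|y-y_*\|\}}\ge\frac Er\,1_{\Phi(D)} .$$

Let $\rho$ be admissible. Apply (20) to $g$ and $\rho\circ\Phi^{-1}$, integrate by parts and use (21). We obtain

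$$\int_D\rho\le\frac{Kr}{E}I_f(\rho)+\frac{nT}E\le200\Big(\frac{\kappa_j}L\Big)^2I_f(\rho)^2+\frac1{400},$$

where we used $a\le200a^2+1/800$. Thus $D$ is $L/(15\kappa_j)$-repelling.

If $f(\bar x_{j-1})\le f_*+2E$, then $F/T\le1600n+1$. By Theorem 1, some iterate of run $j$ lies outside $D$ with probability at least $1-p/J$. Induction and a union bound prove the first assertion. The counts follow from (4) and by summing the $N_j$. In case (a) the numbers $\kappa_j^2$ grow geometrically, and $J\le\log_2(2KLr_0/\epsilon)$. □

For $\Phi$ equal to the identity, (a) is the standard $O(nL^2r_0^2/\epsilon^2)$ bound for convex functions [22], up to logarithms.

As a nonconvex example, let $n$ be even and consider

$$f(x)=\sum_{i=1}^{n/2}\Big(\tfrac14|x_{2i-1}-1|+\big|x_{2i}-2|x_{2i-1}|+1\big|\Big),$$

where subscripts denote coordinates. Each term is Nesterov's two-variable nonsmooth Chebyshev–Rosenbrock function, whose Clarke stationary points are $(1,1)$ and $(0,-1)$ [14]. Hence $f$ has $2^{n/2}$ Clarke stationary points, and only one is a minimizer.

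Applying $(s,t)\mapsto(s-1,\,t-2|s|+1)$ to each pair of coordinates gives (22) with $K\le3$, $L\le2\sqrt n$ and $\lambda=1/4$. Algorithm 2 therefore halves the error bound with $n^2$ evaluations, up to logarithms. The same holds after any rotation of the variables.

Finally, we show that bi-Lipschitz equivalence to a convex function is not enough by itself. The proof hides a cone of descent, a device also used in [17].

**Theorem 4.** *Let $n\ge2$, and consider any randomized algorithm that uses only function values and produces at most $N$ points, counting both queries and output. There is a function $f=g\circ\Phi$ with the following properties. The function $g$ is convex, $\Phi$ is a bi-Lipschitz bijection, and $f(0)-f_*=2/3$. The Lipschitz constants of $f$, $\Phi$ and $\Phi^{-1}$, and the radius $r(1)$, are bounded by an absolute constant. The algorithm finds a point with $f<f_*+2/3$ with probability at most $Ne^{-n/8}$.*

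*Proof.* For a unit vector $e$, let

$$g(y)=\max\{-\langle e,y\rangle,\ \|y\|/2-1\}.$$

Its minimum is $-2/3$, and $r(1)\le4$. For $\theta\in[0,\pi]$, put

$$\Theta(\theta)=\min\{2\theta,(\pi+\theta)/2\},\qquad m(\theta)=\frac1{\max\{-\cos\Theta(\theta),\,1/2\}}.$$

Writing $x=\|x\|(\cos\theta\,e+\sin\theta\,v)$ with $v$ a unit vector orthogonal to $e$, define

$$\Phi(x)=m(\theta)\|x\|\,(\cos\Theta\,e+\sin\Theta\,v).$$

This is a piecewise smooth homeomorphism. In orthonormal polar frames, its derivative consists of the block $\begin{pmatrix}m&m'\\0&m\Theta'\end{pmatrix}$ and the factor $m\sin\Theta/\sin\theta$ in the remaining directions. We have $1\le m\le2$ and $|m'|\le2$, while $\Theta'$ and $\sin\Theta/\sin\theta$ lie in $[1/2,2]$. Hence $\Phi$, $\Phi^{-1}$ and $f$ have absolutely bounded Lipschitz constants.

If $\theta\ge\pi/3$ or $x=0$, then $f(x)=\|x\|$. Fix the random numbers of the algorithm, run it on the function $\|x\|$, and draw $e$ uniformly from the sphere. For each nonzero point of this run, the spherical cap bound [4, Lemma 2.2] gives

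$$\Pr\big(\langle e,x\rangle>\|x\|/2\big)\le\exp(-n/8).$$

So, with probability at least $1-N\exp(-n/8)$, the run on $f$ is identical and produces only nonnegative values. Averaging over the random numbers yields one vector $e$ with the stated property. □

We close with the limits of the analysis. The absolute constants in the upper bounds are very large, and no claim about practical performance is made. Unlike those in [7], the tolerances within a run are random and not summable. Their exponential law is used in (7), and we do not know whether Theorem 2 holds for deterministic tolerances.
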